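# Colliding Random Walk: Mining Motif Statistics without Seeing the Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk algorithms estimate motif concentrations by sampling small sets of nodes and checking which pairs are adjacent. Suppose the interface has no adjacency test and serves neighbor lists in arbitrary order, $B$ entries to a page. One check can then take $\Delta/B$ page requests, where $\Delta$ is the maximum degree. We show that these checks can be dropped, provided pages can be requested by number. For every fixed $k$, the *Colliding Random Walk* estimates all $k$-node motif concentrations of a connected graph to additive error $\varepsilon$. It uses $\varepsilon^{-O(k)}\sqrt{\lceil\Delta/B\rceil}$ requests, in addition to an ordinary random walk whose length depends on mixing and degree skew. The exponent $1/2$ does not depend on $k$. It is optimal for every motif with at least three nodes, even on regular expanders. In contrast, finding a single $k$-clique takes $\Omega((\Delta/B)^{1-1/(k-1)})$ requests, even on regular expanders in which cliques have constant concentration. As an application, every property that is testable with constantly many queries in the dense graph model is testable, with two-sided error, using $O(\sqrt n)$ degree and neighbor queries and no adjacency queries.

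## I. Introduction

The relative frequencies of small connected subgraphs are a standard description of the local structure of a network. When the network can only be crawled, they must be estimated from samples. The Waddling Random Walk (WRW) of Han and Sethu [1] does this by extending a random walk with a few randomly chosen side steps. It identifies the motif induced by the sampled nodes and weights the observation by its inverse probability. Two of its stated aims are to keep node degrees out of the cost of a step and to allow the side steps to be adapted to the interface.

The degrees return, however, when the motif is identified. To know what a set of nodes induces, one must know which of its pairs are adjacent. This is cheap if a query returns a whole neighbor list, or if adjacency can be tested directly. If long lists arrive in pages and in no useful order, ruling out one edge requires reading a whole list.

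How much of those lists must a crawler read? A natural guess is that it must read enough to find a copy of the motif. For large cliques, that costs nearly as much as reading the lists in full. We show that the guess is wrong: a square root suffices for motifs of every fixed size.

### A. Problem statement

Let $G=(V,E)$ be a connected simple graph with $n\ge k$ nodes, degrees $d(v)$ and maximum degree $\Delta$. We use the notation of [1]. The connected $k$-node graphs, up to isomorphism, are the motifs $M(k,m)$. The family $\mathbf S(k,m)$ consists of the node sets that induce $M(k,m)$, and $\mathbf S(k)$ is the union of these families. The concentration of a motif is

$$C(k,m)=|\mathbf S(k,m)|\,/\,|\mathbf S(k)|.$$

Each node has a neighbor list in a fixed but arbitrary order. A *request* $(v,j)$ returns $d(v)$ and the $j$-th page of this list, that is, the entries in positions $(j-1)B+1,\dots,jB$. The crawler starts from one node and can make requests at any node whose name it has seen. For $B=1$ these are the usual degree and indexed-neighbor queries. For $B\ge\Delta$ this is the model of [1].

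The goal is to estimate every $C(k,m)$ to additive error $\varepsilon$ with few requests. Throughout, $k\ge3$ is fixed. Multiplicative constants may depend on $k$, while constants hidden in exponents are absolute.

### B. Related Work

WRW and later random-walk estimators [2], [3] identify the subgraph induced by each sample. The graphlet samplers of Bressan [4], the crawling triangle counter of Bera and Seshadhri [5], and the general subgraph counter of Assadi, Kapralov and Khanna [6] all use adjacency queries. Without such queries, Gonen, Ron and Shavitt [7] count non-induced stars in sublinear time. They also show that a relative approximation of the triangle count can require linear time. Tětek and Thorup [8] compare several kinds of neighborhood access for edge and triangle counting. Ben-Eliezer, Kaufman, Krivelevich and Ron [9] compare neighbor and adjacency queries for testing colorability, mainly with one-sided error. We know of no earlier bound in our model whose exponent in $\Delta$ stays away from $1$ as the motif grows.

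The exponent $1-1/(k-1)$ is the threshold for building a $k$-clique in the semi-random graph process [10], [11]. Our lower bound for finding cliques adapts that phenomenon to crawling.

Our algorithm draws on several known ideas. Counting collisions between random walks is due to Goldreich and Ron [12]. Gluch et al. [13] combine collision counts with sampled reference nodes to access the spectral embedding of a well-clustered graph. In dense graph theory, common-neighbor statistics are known to yield weak regularity partitions [14], and small errors in cut norm have little effect on subgraph densities [15], [16]. Recovering edges from longer paths by a spectral argument is a technique from the theory of homomorphism counts [16], [17]. Dvořák [17] showed that exact counts of 2-degenerate patterns determine a graph. Our contribution is a local and quantitative recovery, with optimal dependence on the degree, that needs no assumption of density, regularity or cluster structure.

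### C. Contributions

Section II shows how collisions between randomly chosen pages measure weighted paths of length two and three. It also explains why these paths carry enough information.

Section III presents the Colliding Random Walk (CRW) and our main result, Theorem 1. Beyond the cost of the walk, all $k$-node concentrations can be estimated to additive error $\varepsilon$ with $\varepsilon^{-O(k)}\sqrt{\lceil\Delta/B\rceil}$ requests.

Section IV gives a matching lower bound in $\Delta/B$ for every motif (Theorem 2). It shows that finding a $k$-clique is polynomially harder than estimating its concentration when $k\ge4$ (Theorem 3). It also derives the consequence for property testing (Corollary 1). Section V concludes, and the Appendix contains the proofs.

## II. The Rationale

### A. Preliminaries and Notation

The lazy random walk on $G$ stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its stationary distribution is $\pi(v)=d(v)/(2|E|)$. Let $T$ be its mixing time for total variation distance $1/4$, and let $\tau$ be the reciprocal of its spectral gap. We measure degree skew by

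$$R=\frac{\mathbb E_\pi[\psi^2]}{(\mathbb E_\pi\psi)^2},\qquad \psi(v)=d(v)^{k-2}.$$

For regular graphs $R=1$. In general $R\le\Delta^{k-2}/\mathbb E_\pi\psi$, so $R$ is bounded whenever the degrees are within a constant factor of each other.

Most of the work takes place in a *local setting* $(U,d)$. Here $U\subseteq V$ is a set of nodes whose degrees in $G$ are at most $d$, and membership in $U$ can be decided with one request. Let $A$ be the adjacency matrix of $G[U]$, and put $P=A/d$ and $p=\lceil d/B\rceil$.

A *step* from $x\in U$ picks a uniform position in $\{1,\dots,d\}$. If that position of the list of $x$ holds a node of $U$, the step moves there. Otherwise it moves to an absorbing symbol $\bot$. A step takes at most two requests and reaches $y$ with probability $P(x,y)$. All functions are zero at $\bot$. When we sample from a measure of total mass below one, the missing mass goes to $\bot$.

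Let $F$ be a connected graph with root $o$. For $w\in U$, let $\mathrm{Hom}_w(F)$ be the set of edge-preserving maps $F\to G[U]$ that send $o$ to $w$. Define

$$h_{F,o}(w)=d^{-(|V(F)|-1)}\,|\mathrm{Hom}_w(F)|.$$

Counting along a spanning tree shows that $0\le h_{F,o}\le1$.

To relate these quantities to motifs, order the nodes by degree, breaking ties by name. Let $\theta_m(w)\,d(w)^{k-1}$ be the number of sets in $\mathbf S(k,m)$ whose last node is $w$. A similar assignment to high-degree nodes is used in [4]. Take $U$ to consist of $w$ and all earlier nodes, and take $d=d(w)$. For $H=M(k,m)$,

$$\theta_m(w)=\frac1{|\mathrm{Aut}\,H|}\sum_{o\in V(H)}\ \sum_{F\supseteq H}(-1)^{|E(F)|-|E(H)|}\,h_{F,o}(w)+O(1/d),\tag{1}$$

where $F$ ranges over the graphs on $V(H)$ that contain $H$. Indeed, by inclusion–exclusion, (1) is exact if only injective maps are counted. A non-injective map factors through a connected graph on $k-1$ nodes, so there are at most $\binom k2d^{k-2}$ such maps.

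**Table I. Selected notation.**

| Symbol | Meaning |
|---|---|
| $B$, $p$ | Page size, and number of pages in a list of length $d$ |
| $T$, $\tau$, $R$ | Mixing time, relaxation time, degree skew |
| $A$, $P$ | Adjacency matrix of $G[U]$, and $A/d$ |
| $h_{F,o}(w)$ | Normalized count of the pattern $F$ rooted at $w$ |
| $\mu$, $\rho$ | Law of a short walk from $w$, and $d\mu$ |
| $W_2$, $W_3$ | $\mu$-weighted counts of paths of length two and three |

### B. Path statistics from collisions

Our basic operation is a wide waddle. Given nodes $x$ and $y$, it reads about $\sqrt p$ random pages from each of their lists and looks for names that occur on both sides. Only a constant number of these names need further examination, in expectation. The operation can therefore be nested at little extra cost.

**Lemma 1.** *Let $g:U\to[0,1]$. Suppose that at every node $g$ has a nonnegative unbiased estimator with second moment at most $\kappa$ and expected cost at most $Q$ requests. Then, for all $x,y\in U$, the quantity*

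$$\frac1d\sum_{a\in U}A(x,a)\,g(a)\,A(a,y)$$

*has a nonnegative unbiased estimator with second moment at most $144\kappa$ and expected cost at most $2\lceil\sqrt p\,\rceil+4(Q+1)$.*

Fix $w\in U$ and an integer $b$ with $3\le b\le k$. Define

$$\mu(x)=\frac1{b-2}\sum_{\ell=2}^{b-1}P^\ell(w,x),\qquad \rho(x)=d\,\mu(x).\tag{2}$$

The measure $\mu$ has mass at most one and can be sampled with fewer than $b$ steps. Also $0\le\rho\le1$. Put

$$W_2(x,y)=\sum_aA(x,a)\mu(a)A(a,y),\qquad W_3(x,y)=\sum_aA(x,a)\mu(a)W_2(a,y).$$

Both functions take values in $[0,1]$. Each of $\rho$, $W_2$ and $W_3$ has a nonnegative unbiased estimator with second moment $O(1)$ and expected cost $O(\sqrt p)$:

- For $\rho(x)$, choose $\ell$ uniformly and take $\ell-2$ steps from $w$, reaching $w'$. Apply Lemma 1 to $w'$ and $x$ with $g=1$.
- For $W_2(x,y)$, apply Lemma 1 with $g=\rho$.
- For $W_3(x,y)=\sum_aP(x,a)\rho(a)W_2(a,y)$, take one step from $x$ to $a$. Multiply independent estimates of $\rho(a)$ and $W_2(a,y)$.

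### C. Why do paths suffice?

Regard $A$ as the kernel of an operator $W$ on $L^2(\mu)$. Then $W_2$ and $W_3$ are the kernels of $W^2$ and $W^3$. For every real $\lambda$ and every $\eta>0$,

$$\left|\lambda-\frac{\lambda^3}{\lambda^2+\eta^2}\right|\le\min\{|\lambda|,\eta/2\}.\tag{3}$$

So the square and the cube give an approximation to $W$ in operator norm. The approximation can be wrong about every individual edge. In a random graph of density $1/2$, for example, it is close to $1/2$ on almost every pair. Nevertheless, a small error in operator norm changes subgraph densities very little.

In a sparse graph, a further question is whether the copies of a pattern lie where $\mu$ has substantial mass. For a 2-connected pattern they do, because each of its nodes shares a cycle with the root. For other patterns we restart the construction at each cut node.

## III. Colliding Random Walk

Algorithm 1 uses an ordinary walk to select roots with probability roughly proportional to $d(w)^{k-1}$. It then estimates the motif counts assigned to each root. Its parameter $\varepsilon'$ is $\varepsilon$ divided by a sufficiently large constant.

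**Algorithm 1: Colliding Random Walk**

1. Run the lazy walk for $7T$ steps. Record its next $L=\lceil\tau R/\varepsilon'^2\rceil$ positions $r_1,\dots,r_L$.
2. Draw $\lceil1/\varepsilon'^2\rceil$ roots independently from these positions, with weights $\psi(r_i)$.
3. For each root $w$, use the local setting of (1).
   - If $d(w)\le1/\varepsilon'$, compute every $\theta_m(w)$ by exploring $G[U]$ to distance $k-1$ from $w$.
   - Otherwise evaluate the sum in (1), using $\mathrm{Local}(F,o,w,\varepsilon')$ for each term.
4. Let $\hat y_m$ be the average of the estimates of $\theta_m$. Return $\hat C(k,m)=\hat y_m/\sum_j\hat y_j$.

The procedure Local follows the block structure of the pattern. Its main case arises when the root $o$ is not a cut node and has degree at least two. Then $o$ lies in a unique block $J$, which is 2-connected and has $b\ge3$ nodes.

For $v\in V(J-o)$, let $F_v$ be the component of $F-E(J)$ containing $v$, and put $g_v=h_{F_v,v}$. These components are disjoint and cover the nodes of $F-o$. Hence

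$$h_{F,o}(w)=d^{-(b-1)}\sum_{\phi\in\mathrm{Hom}_w(J)}\ \prod_{v\in V(J-o)}g_v(\phi(v)).\tag{4}$$

For a target error $\varepsilon$, define $\mu$ and $\rho$ by (2), and set

$$\delta=\frac{\varepsilon}{8b^2},\qquad \gamma=\frac{\varepsilon\delta^b}{12b^2},\qquad \eta=(\gamma\delta)^2,\qquad s=\lceil\eta^{-10}\rceil.$$

Let $\hat\rho(x)$ denote a fresh average of $O(\delta^{-6})$ unbiased estimates of $\rho(x)$, enough to ensure $\mathbb E|\hat\rho(x)-\rho(x)|\le\delta^3$. A *candidate* for a node $v$ of $J-o$ is drawn as follows.

- If $v$ is adjacent to $o$, take one step from $w$ to $x$. Keep $x$ with probability $\min\{1,\hat\rho(x)/\delta\}$. Put $c_v=1$.
- Otherwise draw $x$ from $\mu$. Keep $x$ with probability $\delta/\max\{\hat\rho(x),\delta\}$. Put $c_v=1/\delta$.

A candidate that is not kept is replaced by $\bot$. Given weights $f_v\in[0,1]^s$ and an $s\times s$ matrix $Y^{uv}$ for each edge of $J-o$, define

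$$Z(Y,f)=\Bigl(\prod_v\frac{c_v}s\Bigr)\sum_{(i_v)}\ \prod_vf_v(i_v)\prod_{uv\in E(J-o)}Y^{uv}_{i_ui_v}.\tag{5}$$

Here $v$ ranges over $J-o$, and each $i_v$ ranges over $\{1,\dots,s\}$.

**Algorithm 2: $\mathrm{Local}(F,o,w,\varepsilon)$**

1. If $w=\bot$, return $0$. Otherwise, if $F$ has one node, return $1$.
2. If $o$ is a cut node, split $F$ into two smaller connected graphs that share only $o$. Return the product of their estimates, each computed with error parameter $\varepsilon/2$.
3. If $o$ has a single neighbor $v$, take $\lceil4/\varepsilon^2\rceil$ independent steps from $w$. Return the average of $\mathrm{Local}(F-o,v,x,\varepsilon/2)$ over their endpoints $x$.
4. Otherwise draw $s$ independent candidates $x_{v,1},\dots,x_{v,s}$ for each $v$ in $J-o$.
5. Put $\hat g_v(i)=\mathrm{Local}(F_v,v,x_{v,i},\varepsilon/(8b))$.
6. For each edge $uv$ of $J-o$, apply Reconstruct to the candidates of $u$ and $v$, obtaining $\hat A^{uv}$.
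7. Return $\min\{1,Z(\hat A,\hat g)\}$.

Reconstruct replaces the adjacency checks. Below, $\|\cdot\|$ is the operator norm.

**Algorithm 3: $\mathrm{Reconstruct}(x_1,\dots,x_s;\ y_1,\dots,y_s)$**

1. Draw reference nodes $z_1,\dots,z_s$ independently from $\mu$. Define
$$K_{ij}=\frac{W_2(z_i,z_j)}s,\qquad \alpha_x(i)=\frac{W_3(x,z_i)}{\sqrt s},\qquad \omega_y(i)=\frac{W_2(z_i,y)}{\sqrt s},$$
$$\tilde A(x,y)=\eta^{-2}\Bigl(W_3(x,y)-\alpha_x^{\mathsf T}(K+\eta^2I)^{-1}\omega_y\Bigr).\tag{6}$$
2. The entries $\tilde A(x_i,y_j)$ involve $O(s^2)$ values of $W_2$ and $W_3$. Estimate each by an average of $O(s^2\gamma^{-1}\eta^{-14})$ runs, clipped to $[0,1]$.
3. Substitute these estimates into (6) to obtain a matrix $Y$. If the required inverse does not exist, put $Y=0$.
4. Return $\hat A\in[0,1]^{s\times s}$ that minimizes $\|\hat A-Y\|$, up to an additive $\gamma s$.

The last line is a convex program whose size does not depend on $G$. It makes no requests.

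### A. Example: the 4-clique

For the 4-clique, all three nonroot nodes are adjacent to the root. Local draws three filtered samples of neighbors of $w$ and reconstructs three matrices. It returns

$$s^{-3}\sum_{i,j,l}\hat A^{12}_{ij}\hat A^{23}_{jl}\hat A^{13}_{il},$$

summed over the kept candidates. It never tests whether two candidates are adjacent. A larger clique uses more matrices, but each is obtained from the same two-sided collisions. This is why the exponent of $\Delta/B$ does not grow with $k$.

### B. Theoretical bound

**Lemma 2.** *Let $\gamma,\delta\in(0,1/2]$, $\eta=(\gamma\delta)^2$ and $s=\lceil\eta^{-10}\rceil$. Let $\nu,\nu'$ be measures on $U$ of mass at most one, with $\nu,\nu'\le\mu/\delta$ pointwise. Draw $x_1,\dots,x_s$ from $\nu$ and $y_1,\dots,y_s$ from $\nu'$, all independently. Then Reconstruct makes $s^{O(1)}\sqrt p$ requests in expectation, and*

$$\mathbb E\,\bigl\|\hat A-(A(x_i,y_j))_{i,j}\bigr\|\le6\gamma s.$$

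**Lemma 3.** *There is an absolute constant $c$ with the following property. In any local setting, let $F$ be a connected rooted graph on $t\le k$ nodes, let $w\in U$, and let $0<\varepsilon\le1/2$. Then Local returns $\hat h\in[0,1]$ with $\mathbb E|\hat h-h_{F,o}(w)|\le\varepsilon$. It makes $O(\varepsilon^{-c(t-1)}\sqrt p)$ requests in expectation.*

**Theorem 1.** *Fix $k\ge3$. Let $G$ be connected with at least $k$ nodes, and let $0<\varepsilon\le1/2$. Suppose that CRW is given upper bounds $T$, $\tau$ and $R$ on the mixing time, relaxation time and degree skew. With probability at least $2/3$, it returns estimates satisfying $|\hat C(k,m)-C(k,m)|\le\varepsilon$ for all $m$, and makes*

$$O\Bigl(T+\tau R\,\varepsilon^{-2}+\varepsilon^{-O(k)}\sqrt{\lceil\Delta/B\rceil}\Bigr)$$

*requests.*

The first two terms pay for the walk and do not depend on $B$. The third pays for everything that replaces the adjacency checks. It is added to the cost of the walk and is not multiplied by the mixing time. Repeating the algorithm and taking medians reduces the failure probability in the usual way.

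## IV. Performance Analysis

We compare CRW with all possible algorithms in the model. An algorithm must succeed for every naming of the nodes and every ordering of the lists. Both lower bounds hold even if it knows all node names in advance and can make requests at any of them.

### A. The square root is necessary

**Theorem 2.** *For each $k\ge3$ there are constants $\varepsilon_k,\tau_k>0$ with the following property. Fix any motif $M(k,m)$, any $n_0$, and any $B$ and $\Delta$ with $\Delta/B$ sufficiently large. Suppose an algorithm estimates $C(k,m)$ to within $\varepsilon_k$, with probability at least $2/3$, on all regular graphs that have at least $n_0$ nodes, degree at most $\Delta$, and $\tau\le\tau_k$. Then it needs $\Omega(\sqrt{\Delta/B})$ requests.*

On these graphs $R=1$ and $T=O(\log n)$ [18]. For a small fixed error, Theorems 1 and 2 therefore agree up to constant factors and the additive $O(\log n)$ cost of mixing.

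### B. Counting is easier than finding

**Theorem 3.** *For each $k\ge3$ there is a constant $\kappa_k>0$ with the following property. Let $\Delta/B$ be sufficiently large. Suppose an algorithm outputs the nodes of a $k$-clique, with probability at least $2/3$, on all regular graphs that have degree at most $\Delta$, $\tau\le3$, and clique concentration at least $\kappa_k$. Then it needs $\Omega((\Delta/B)^{1-1/(k-1)})$ requests.*

The proof also gives instances on which a crawler with fewer requests is unlikely to download the edges of any $k$-clique. An estimator that adds weights over the copies it has observed then reports zero. For $k\ge4$, no choice of waddling protocol lets such an estimator match Theorem 1. The exponents for finding are $2/3$ for $k=4$ and $3/4$ for $k=5$, and they tend to $1$.

### C. Application to property testing

In the dense graph model, a tester uses adjacency queries to distinguish graphs that have a property from graphs that need more than $\varepsilon n^2$ edge changes to acquire it. The property is *testable* if the number of queries can be bounded in terms of $\varepsilon$ alone.

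**Corollary 1.** *Suppose that $n$ is known and uniform random nodes are available. Every testable graph property can be tested with two-sided error using $O(\sqrt n)$ degree and indexed-neighbor queries, and no adjacency queries. The constant depends on the property and on $\varepsilon$.*

## V. Conclusions

Without adjacency tests, the dependence on list length in estimating motif concentrations is $\sqrt{\Delta/B}$. At a small constant additive error, this holds for every fixed motif with at least three nodes. For cliques on four or more nodes, attaining it requires estimating the frequency of a subgraph that the crawler has not found.

The guarantee is additive, so a relative estimate for a rare motif costs a further polynomial in $1/C(k,m)$. The power of $1/\varepsilon$ in our analysis is large, and we make no claim about performance at practical sizes. We also do not claim that the walk terms are optimal. The correct joint dependence on $\varepsilon$ and $\Delta/B$ remains open.

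## Appendix

### A. Proof of Lemma 1

Put $\beta=\min\{B,d\}$ and $r=\lceil\sqrt p\,\rceil$. View each list as $p$ pages of $\beta$ slots, some of which may be empty. Then $p\beta\le2d$ and $p\le r^2\le4p$.

Request $r$ uniform pages of $x$ and $r$ uniform pages of $y$, all independently. For each pair $(i,j)$, independently choose a uniform slot of the $i$-th sampled page of $x$. Set $I_{ij}=1$ if this slot holds a name $a_{ij}$ that appears on the $j$-th sampled page of $y$, and $I_{ij}=0$ otherwise. Return

$$\frac{p^2\beta}{r^2d}\sum_{i,j}I_{ij}\,\mathbf 1[a_{ij}\in U]\,\hat g(a_{ij}),$$

with a fresh estimate $\hat g$ for each nonzero term. A given pair $(i,j)$ produces a given common neighbor with probability $1/(p^2\beta)$. The estimator is therefore unbiased.

Conditional on either one of its two pages, $I_{ij}=1$ with probability at most $1/p$. Two indicators that share one index are independent given the shared page. Two that share no index are independent. Hence $I=\sum I_{ij}$ satisfies

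$$\mathbb EI\le\frac{r^2}p\le4,\qquad \mathbb EI^2\le\frac{r^2}p+\frac{2r^3}{p^2}+\frac{r^4}{p^2}\le36.$$

The prefactor is at most $2$, so the second moment is at most $144\kappa$. Each nonzero indicator costs one membership request and at most one run of $\hat g$. ∎

### B. Proof of Lemma 2

Work in $L^2(\mu)$. Let $a_x=A(x,\cdot)$, so that $\|a_x\|\le1$. Define the self-adjoint operator $W$ by $(Wf)(x)=\langle a_x,f\rangle$. Its eigenvalues satisfy

$$\sum\lambda^2=\sum_{x,y}\mu(x)\mu(y)A(x,y)^2\le1.$$

Moreover,

$$W_2(x,y)=\langle a_x,a_y\rangle,\qquad W_3(x,y)=\langle a_x,Wa_y\rangle,\qquad W^2=\sum_z\mu(z)\,a_z\otimes a_z.$$

We bound three errors and then account for the last line of the algorithm.

*Smoothing.* Let $A_\eta(x,y)=\langle a_x,W(W^2+\eta^2)^{-1}a_y\rangle$ and $D=A-A_\eta$. Pointwise, $|D|\le1+1/(2\eta)\le1/\eta$.

The operator with kernel $A_\eta$ is $W^3(W^2+\eta^2)^{-1}$. By (3), the operator $\mathcal D$ with kernel $D$ satisfies

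$$\operatorname{tr}\mathcal D^4\le\frac{\eta^2}4\sum\lambda^2\le\frac{\eta^2}4.$$

Let $\mathbf D=(D(x_i,y_j))_{i,j}$. Expand $\operatorname{tr}(\mathbf D\mathbf D^{\mathsf T})^2$ as a sum over $i,i',j,j'$. A term with $i\ne i'$ and $j\ne j'$ has expectation equal to the fourth power of the Schatten 4-norm of

$$(\nu/\mu)^{1/2}\,\mathcal D\,(\nu'/\mu)^{1/2}.$$

The two outer factors are multiplication operators of norm at most $\delta^{-1/2}$. This expectation is thus at most $\delta^{-4}\eta^2/4$. There are at most $2s^3$ other terms, each at most $\eta^{-4}$. Consequently,

$$\mathbb E\|\mathbf D/s\|^4\le\frac{\eta^2}{4\delta^4}+\frac2{s\eta^4}\le\frac{\gamma^4}4+2\eta^6\le\gamma^4,$$

and so $\mathbb E\|\mathbf D\|\le\gamma s$.

*Reference nodes.* Define $\Phi:\mathbb R^s\to L^2(\mu)$ by $\Phi e_i=a_{z_i}/\sqrt s$. Then $\Phi^*\Phi=K$. The operator $\Lambda=\Phi\Phi^*$ is an average of $s$ independent operators with mean $W^2$ and Hilbert–Schmidt norm at most one. Hence $\mathbb E\|\Lambda-W^2\|\le s^{-1/2}\le\eta^5$.

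The identity

$$(\Lambda+\eta^2)^{-1}=\eta^{-2}\bigl(I-\Phi(K+\eta^2I)^{-1}\Phi^*\bigr)$$

shows that (6) equals $\langle a_x,W(\Lambda+\eta^2)^{-1}a_y\rangle$. Both $\Lambda$ and $W^2$ are positive semidefinite, so the resolvent identity gives

$$\mathbb E\max_{x,y}|\tilde A(x,y)-A_\eta(x,y)|\le\eta^{-4}\,\mathbb E\|\Lambda-W^2\|\le\eta.$$

*Collision estimates.* By Chebyshev's inequality and a union bound, with probability at least $1-\gamma$ all estimates in line 2 have error at most $\xi=\eta^7$. Assume that this event occurs.

Then $K$, $\alpha_x$ and $\omega_y$ are each perturbed by at most $\xi$ in norm. The true and estimated vectors have norm at most one. Since $\xi\le\eta^2/2$, the estimated inverse exists. It has norm at most $2\eta^{-2}$ and differs from the true inverse by at most $2\xi\eta^{-4}$. Thus

$$|Y_{ij}-\tilde A(x_i,y_j)|\le\eta^{-2}\bigl(\xi+2\xi\eta^{-2}+2\xi\eta^{-4}\bigr)\le5\eta.$$

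*Projection.* The true matrix $\mathbf A=(A(x_i,y_j))_{i,j}$ is feasible in line 4. Therefore $\|\hat A-\mathbf A\|\le2\|Y-\mathbf A\|+\gamma s$. If the collision estimates fail, we still have $\|\hat A-\mathbf A\|\le s$.

The norm of an $s\times s$ matrix is at most $s$ times its largest absolute entry. Since $\eta\le\gamma/8$, we obtain

$$\mathbb E\|\hat A-\mathbf A\|\le2(\gamma+6\eta)s+2\gamma s\le6\gamma s.$$

The algorithm runs $s^{O(1)}$ estimators, each of expected cost $O(\sqrt p)$. ∎

### C. Proof of Lemma 3

We use induction on $t$. Line 1 is exact. In line 2, the count factors over the two parts, and all values lie in $[0,1]$, so the errors add. In line 3,

$$h_{F,o}(w)=\sum_xP(w,x)\,h_{F-o,v}(x).$$

Sampling and recursion each contribute expected error at most $\varepsilon/2$. It remains to analyze lines 4–7.

*The candidate laws.* Let $\chi(x)=\min\{1,\rho(x)/\delta\}$, and let $\nu_v$ be the law on $U$ of a candidate for $v$.

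If $v$ is adjacent to $o$, put $q_v(x)=\mathbb E\min\{1,\hat\rho(x)/\delta\}$. Then $c_v\nu_v(x)=A(w,x)q_v(x)/d$. Since $\hat\rho$ is unbiased, $q_v\le\rho/\delta$, and hence $\nu_v\le\mu/\delta$.

Otherwise put $q_v(x)=\rho(x)\,\mathbb E[1/\max\{\hat\rho(x),\delta\}]$. Then $c_v\nu_v(x)=q_v(x)/d$ and $\nu_v\le\mu$.

In both cases Lemma 2 applies. In both cases $q_v(x)$ is the expectation of a $\delta^{-2}$-Lipschitz function of $\hat\rho(x)$ whose value at $\rho(x)$ is $\chi(x)$. Therefore

$$|q_v(x)-\chi(x)|\le\delta.\tag{7}$$

Write $Z(A,g)$ for (5) evaluated with the true adjacencies and the true weights $g_v(x_{v,i})$. Candidates for different pattern nodes are independent, so

$$\mathbb EZ(A,g)=d^{-(b-1)}\sum_{\phi\in\mathrm{Hom}_w(J)}\ \prod_vq_v(\phi(v))\,g_v(\phi(v)).\tag{8}$$

We now bound four errors by $\varepsilon/4$ each.

*Bias.* Fix $v\ne o$ in $J$. Since $J$ is 2-connected, some cycle contains both $o$ and $v$. Its two arcs have lengths $\ell$ and $\ell'$, with $2\le\ell\le b-1$ and $\ell'\ge1$. Once the cycle has been mapped, the other nodes of $J$ can be mapped one at a time, with at most $d$ choices each. So the number of maps with $\phi(v)=x$, divided by $d^{b-1}$, is at most

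$$d^{-(b-1)}A^\ell(w,x)A^{\ell'}(w,x)\,d^{\,b-\ell-\ell'}=d\,P^\ell(w,x)P^{\ell'}(w,x)\le b\,\rho(x)P^{\ell'}(w,x).$$

Sum this over all $x$ with $\rho(x)<\delta$, and then over $v$. The maps with $\prod_v\chi(\phi(v))<1$ have normalized count at most $b^2\delta$.

By (7), replacing each $q_v$ by $\chi$ changes (8) by at most $(1+\delta)^{b-1}-1\le2b\delta$. Comparison with (4) gives

$$|\mathbb EZ(A,g)-h_{F,o}(w)|\le(b^2+2b)\delta\le\varepsilon/4.$$

*Sampling.* The quantity $Z(A,g)$ is an average of $s^{b-1}$ terms in $[0,\delta^{-b}]$. Two terms are independent unless they use the same index $i_v$ for some $v$. At most a fraction $b/s$ of the pairs do so. The standard deviation is therefore at most $\delta^{-b}\sqrt{b/s}\le\delta^{-b}\sqrt b\,\gamma\le\varepsilon/4$.

*Recursive weights.* Condition on the candidates. By induction, each product $\prod_v\hat g_v(i_v)$ has expected absolute error at most $\varepsilon/8$. It is exact if one of its candidates is $\bot$. Applying (8) with all weights equal to $\mathbf 1_U$ gives

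$$\mathbb E|Z(A,\hat g)-Z(A,g)|\le\frac\varepsilon8\,\mathbb EZ(A,\mathbf 1_U)\le\frac\varepsilon8(1+\delta)^{b-1}\le\frac\varepsilon4.$$

*Reconstructed edges.* Let $A^{uv}$ be the true adjacency matrix between the candidates of $u$ and $v$. Replace these matrices by their reconstructions one at a time. When replacing $A^{uv}$, fix all indices except $i_u$ and $i_v$. The change in the remaining double sum has the form $\mathbf f^{\mathsf T}(\hat A^{uv}-A^{uv})\mathbf f'$ with $\mathbf f,\mathbf f'\in[0,1]^s$. Its absolute value is at most $s\|\hat A^{uv}-A^{uv}\|$. By Lemma 2,

$$\mathbb E|Z(\hat A,\hat g)-Z(A,\hat g)|\le\delta^{-b}\cdot\frac{b^2}2\cdot6\gamma=\frac\varepsilon4.$$

The four errors sum to at most $\varepsilon$. Clipping at one cannot increase the error.

*Cost.* We have $s=O(\varepsilon^{-20(b+2)})$ and $b\ge3$. For a sufficiently large absolute constant $c$, the nonrecursive work costs $O(\varepsilon^{-c(b-1)}\sqrt p)$, and there are $O(\varepsilon^{-c(b-1)})$ recursive calls. Each $F_v$ has at most $t-b+1$ nodes, so each call costs $O(\varepsilon^{-c(t-b)}\sqrt p)$. The total is $O(\varepsilon^{-c(t-1)}\sqrt p)$. Lines 2 and 3 satisfy the same bound when $c\ge2$. ∎

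### D. Proof of Theorem 1

Put

$$y_m=\frac{\mathbb E_\pi[\psi\theta_m]}{\mathbb E_\pi\psi}=\frac{|\mathbf S(k,m)|}{\sum_vd(v)^{k-1}},$$

so that $C(k,m)=y_m/\sum_jy_j$. By (1), $0\le\theta_m=O(1)$.

Every node $v$ belongs to at least $\max\{1,\binom{d(v)}{k-1}\}\ge(d(v)/k)^{k-1}$ connected $k$-sets. Hence

$$|\mathbf S(k)|\ge k^{-k}\sum_vd(v)^{k-1},\qquad\text{that is,}\qquad\sum_jy_j\ge k^{-k}.\tag{9}$$

It therefore suffices to estimate each $y_m$ to within $O(\varepsilon')$.

After $7T$ steps, the walk is within total variation distance $2^{-7}$ of stationarity [18]. We may treat it as stationary at a cost of $0.01$ in probability.

For any function $f$, reversibility and laziness give

$$0\le\operatorname{Cov}(f(r_i),f(r_{i+j}))\le(1-1/\tau)^j\operatorname{Var}_\pi f.$$

The average of $f$ over $L$ positions thus has variance at most $2\tau\,\mathbb E_\pi[f^2]/L$. Apply this to $\psi$ and to each $\psi\theta_m$. By Chebyshev's inequality, with probability at least $0.99$, all these averages are within $O(\varepsilon')\,\mathbb E_\pi\psi$ of their means. In that event,

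$$\frac{\sum_i\psi(r_i)\theta_m(r_i)}{\sum_i\psi(r_i)}=y_m+O(\varepsilon')\quad\text{for all }m.$$

Given the walk, this ratio is the mean of $\theta_m$ at a root drawn in line 2. The average over the roots deviates from it by $O(\varepsilon')$ in expectation. By (1) and Lemma 3, the estimates in line 3 also have expected absolute error $O(\varepsilon')$. Markov's inequality now gives $\hat y_m=y_m+O(\varepsilon')$ for all $m$, with overall probability at least $0.9$.

The walk makes $O(T+L)$ requests. Exploring around a root of degree at most $1/\varepsilon'$ takes $\varepsilon^{-O(k)}$ requests, since all degrees in $U$ are that small. Every other root takes $\varepsilon^{-O(k)}\sqrt{\lceil\Delta/B\rceil}$ requests in expectation. With probability at least $0.9$, the total cost of line 3 is at most ten times its expectation. Accuracy and the cost bound therefore hold together with probability at least $0.8$. ∎

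### E. Graphs for the lower bounds

We use 2-lifts of a complete graph [19]. Let $\sigma$ be a symmetric $N\times N$ matrix with zero diagonal and entries $\pm1$ elsewhere. The graph $G_\sigma$ has nodes $(u,a)\in[N]\times\{\pm1\}$. For $u\ne v$, it joins $(u,a)$ to $(v,a\sigma_{uv})$.

This graph is $(N-1)$-regular. Separating the functions that are even and odd in $a$ shows that its spectrum is the union of the spectra of $K_N$ and $\sigma$. We need two choices of $\sigma$.

- If all signs are negative, $G_\sigma$ is $K_{N,N}$ minus a perfect matching. Its second eigenvalue is $1$. As $N\to\infty$, a uniform connected ordered $k$-tuple becomes uniformly distributed over the $2^{k-1}-1$ labeled connected complete bipartite graphs.
- If the signs above the diagonal are independent and uniform, then $\|\sigma\|=O(\sqrt N)$ with probability $1-o(1)$ [20]. Call such a matrix *good*. In regular graphs of density $1/2+o(1)$ whose nontrivial eigenvalues are $o(N)$, every labeled $k$-node graph has induced frequency $2^{-\binom k2}+o(1)$ [21]. So for good $\sigma$, the limiting distribution is uniform over all labeled connected $k$-node graphs.

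The second family of labeled graphs strictly contains the first, since it includes $K_k$. Thus *every* motif has different limiting concentrations in the two cases.

To handle pages, we use the *$B$-fold blow-up*. Replace each node by $B$ mutually nonadjacent twins, and replace each list entry by a page holding its twins. A request to the blow-up can be simulated by one indexed-neighbor query to the original graph. The nonzero eigenvalues of the simple random walk are unchanged. A uniform $k$-tuple in the blow-up of $G_\sigma$ contains two twins with probability $O(1/N)$. The limiting concentrations are therefore unchanged as well, uniformly in $B$.

### F. Proof of Theorem 2

*Two hard graphs.* Let $N=\lfloor\Delta/(2B)\rfloor$ and $e=\lfloor\zeta N\rfloor$, where $0<\zeta\le1/3$ is a small constant. Let $A_1$ be the adjacency matrix of the all-negative lift, and $A_2$ that of a good lift.

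Take a 3-regular graph on at least $n_0$ nodes whose adjacency matrix $X$ has second eigenvalue at most $2.9$. Arbitrarily large such graphs exist [22]. Let $\Xi$ be a symmetric $2N\times2N$ zero-one matrix with row sums $e$. For example, let $\Xi_{ij}=1$ exactly when $(i+j)\bmod 2N<e$. For $i=1,2$, let $G_i$ have adjacency matrix

$$I\otimes A_i+X\otimes\Xi.$$

Both graphs have the same number of nodes. Both are regular of degree $d_0=N-1+3e\le\Delta/B$.

On vectors that are constant on each copy of the lift, the nontrivial eigenvalues are at most $N-1+2.9e$. On the orthogonal complement, they are at most $O(\sqrt N)+3e$. Both graphs, and their blow-ups, therefore have $\tau=O(1/\zeta)$.

Suppose the blow-ups have $n$ nodes. A connected $k$-set that meets two copies contains an edge between copies. There are $O(neB(d_0B)^{k-2})$ such sets. By (9), they form an $O(\zeta)$ fraction of $\mathbf S(k)$. For small $\zeta$ and large $N$, the concentrations of each motif in the two blow-ups thus differ by more than $2\varepsilon_k$, for some constant $\varepsilon_k>0$. An estimator that makes $q$ requests distinguishes $G_1$ from $G_2$ with $q$ indexed-neighbor queries.

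*Indistinguishability.* Name the nodes by a uniform bijection, and order all lists independently and uniformly. We may assume that $q\le d_0/2$ and that no query is repeated. Call a name *used* once it has appeared in a query or an answer. At most $2q$ names are used.

Condition on the history, including the identities of the nodes with used names. The next answer is uniform among at least $d_0-q$ neighbors. It is a used name with probability at most $4q/d_0$. Otherwise its name is uniform among the unused names.

On either graph, the transcript is therefore within total variation distance $4q^2/d_0$ of one in which every answer is a uniform unused name. Success probability $2/3$ on both graphs requires $8q^2/d_0\ge1/3$. Hence $q=\Omega(\sqrt{\Delta/B})$. ∎

### G. Proof of Theorem 3

Let $N=\lfloor\Delta/B\rfloor+1$, and use the $B$-fold blow-up of $G_\sigma$ with independent uniform signs. Let node names reveal their coordinates. For each $u\in[N]$, independently choose a uniform ordering of $[N]\setminus\{u\}$. Use it to order the pages of every node whose first coordinate is $u$.

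A request for a new page number at $u$ reveals one index $v$ and the sign $\sigma_{uv}$. Record it as an arc $u\to v$. Other requests reveal nothing new. If there are $q\le N/4$ requests, each specified index is returned by a new request with conditional probability at most $2/N$.

For any $k-1$ specified requests, the probability that they record arcs with a common head is at most $(2/N)^{k-2}$. So some index reaches in-degree $k-1$ with probability at most $q^{k-1}(2/N)^{k-2}$.

Until that happens, at most $k^2$ indices have a directed path of length two to any given $u$. Each request then closes a directed triangle with probability at most $2k^2/N$.

Every tournament on $k$ nodes contains either a directed triangle or a node of in-degree $k-1$. Hence the probability that all pairs among some $k$ indices are revealed is at most

$$q^{k-1}(2/N)^{k-2}+2k^2q/N.$$

This is at most $1/10$ when $q$ is a sufficiently small constant times $N^{1-1/(k-1)}$.

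The nodes of a clique have distinct first coordinates. Outside the event above, the downloaded edges therefore contain no $k$-clique, and any proposed clique involves an unrevealed sign. That sign is uniform given the transcript. The proposal is thus correct with conditional probability at most $1/2$, and the overall success probability is at most $0.6$.

With probability $1-o(1)$, the matrix $\sigma$ is good. The graph then has $\tau\le3$ and clique concentration at least a constant $\kappa_k>0$. An algorithm as in the theorem would succeed with overall probability at least $2/3-o(1)$, a contradiction. ∎

### H. Proof of Corollary 1

By Goldreich and Trevisan [23], a testable graph property has a tester of the following form. It samples a set of $j$ nodes uniformly, where $j$ does not depend on $n$, and decides from the induced subgraph. It suffices to estimate the acceptance probability of this tester to within $1/10$.

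Lemma 3 does not require $G$ to be connected. Apply it with $U=V$, $d=n$ and $B=1$. For connected $F$, the mean of $h_{F,o}(w)$ over uniform $w$ is the probability that a uniform map $V(F)\to V$ preserves all edges. We can estimate this probability to any fixed accuracy and confidence with $O(\sqrt n)$ queries, stopping any run that exceeds a large constant times its expected cost bound. For disconnected $F$, the probability is the product over its components.

Inclusion–exclusion now gives the distribution of the graph induced by $j$ independent uniform nodes. This differs from sampling without replacement by at most $j^2/n$ in total variation. If $n$ is too small for that error to be negligible, read the whole graph. Otherwise compute the tester's approximate acceptance probability, and accept if it exceeds $1/2$. ∎
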